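# Sharp Asymptotics for the Settling Horizon of Fixed-Price Admission Control with Light- and Heavy-Traffic Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spectrum database sells one channel until a deadline, at fixed prices, to light-traffic users who need one slot and heavy-traffic users who need $M$ slots. Requests are independent and have fixed probabilities in $(0,1)$. We ask how long before the deadline the optimal admission priority can still differ from its long-run form. Except at one critical price ratio, this settling horizon is finite. Suppose that the heavy-to-light price ratio, divided by $M$, converges to a noncritical value above the light-traffic request probability. We show that the horizon is then $(\tau+o(1))M^2$, and we give $\tau$ as an explicit integral. We also identify a strictly smaller constant $\tau_0$. For fixed $\sigma$, optimizing only the last $\sigma M^2$ slots can lose a constant fraction of a heavy-traffic price if $\sigma<\tau_0$, and loses exponentially little if $\sigma>\tau_0$. Near the critical ratio, we determine the horizon for large $M$ up to constant factors.

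## I. Introduction

In database-assisted spectrum sharing, an operator leases an idle channel to secondary users (SUs) until the primary user returns. Jiang, Duan, and Huang [1] formulated the admission problem for light- and heavy-traffic SUs. They showed that one priority rule is optimal in every slot when the price ratio is low or high enough. In between lies a nonstationary regime, where the operator must consult a table computed by backward induction.

This paper asks how much of that table matters. There are two difficulties. First, the channel forgets its state slowly. Under a fixed rule, the position of the free slots modulo $M$ spreads by order $\sqrt k$ after $k$ heavy-traffic admissions, which suggests a horizon of order $M^3$. Second, the decisions farthest from the deadline turn on revenue differences that are exponentially small in $M$, so a fluid approximation cannot locate them.

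We handle both by representing the advantage of a heavy-traffic admission as two random-walk masses that cancel each other. Our results, for fixed prices and fixed request probabilities, are as follows.

- *Exact settling horizon.* For noncritical price ratios that grow linearly in $M$ inside the nonstationary regime, the horizon is asymptotic to $\tau M^2$. The constant is determined by a pursuit between two large-deviation tails.
- *The critical ratio.* At exactly one price ratio, the optimal priority never settles. At a small distance $|\delta|$ from it and for large $M$, the horizon has order $M^2+M\log(1/|\delta|)$.
- *Truncated tables.* Under the same linear scaling, the revenue lost by shortening the table drops abruptly at length $\tau_0M^2$, where $\tau_0<\tau$.

Section II reviews related work, and Section III gives the model. Section IV determines the settling horizon, and Section V treats truncated tables. Section VI concludes. Proofs are in the appendices.

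## II. Related Work

The closest work is [1]. Its Theorem 1 gives the stationary regimes for $M=2$, and its Proposition 6 describes the heavy-priority threshold for general $M$ implicitly. It does not analyze the duration of nonstationary behavior. Later studies of reusable resources [2]–[4] compare simple and optimal pricing in steady state, where the deadline plays no part.

Turnpike theory asks when finite-horizon decisions agree with long-run ones. There are general results for Markov decision processes [5]–[7] and for deterministic knapsacks [8], [9]. Brown [10] showed that undiscounted optimal decisions need not settle. These works give existence results, bounds, and examples. We know of no earlier determination of the order or the leading constant of the horizon in the present model. Our Proposition 1 resembles the result of Kozen and Zaks [11] that greedy change-making, if it fails, fails on a small amount.

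The proofs borrow three ideas. Our representation is a deterministic analogue of two-type annihilating random walks [12]. Locating a front through a large-deviation inequality that must hold along a whole path comes from reaction–diffusion theory [13], [14]. The point at which our two tails balance is Chernoff's threshold for testing two Bernoulli laws [15].

## III. System Model and Problem Formulation

We use the model of [1] with arbitrary occupancy $M\ge2$. In each of $N$ slots, a light-traffic request appears with probability $p_l\in(0,1)$ and a heavy-traffic request with probability $p_h\in(0,1)$, all independently. If the channel is free, the operator may admit one request that fits before the deadline. Rejected requests leave. We normalize the light-traffic price to 1 and write $r$ for the heavy-traffic price.

Let $V_t$ be the optimal expected revenue from a free channel with $t$ slots left. Then $V_t=p_lt$ for $0\le t<M$. For $t\ge M$,
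$$V_t=V_{t-1}+\mathbb E\max\{0,\;X,\;(r+V_{t-M}-V_{t-1})Y\},\tag{1}$$
where $X$ and $Y$ indicate the two requests. With $j+M$ slots left, the *advantage* of a heavy-traffic admission over a light-traffic one is
$$w_j=(r+V_j)-(1+V_{j+M-1}),\qquad j\ge0 .$$

It determines which of the three strategies of [1] is optimal in that slot:

- Heavy-Priority (HP), which prefers a heavy-traffic SU, if $w_j\ge0$.
- Light-Priority (LP), which admits a heavy-traffic SU only when it is alone, if $-1\le w_j\le0$.
- Light-Dominant (LD), which admits no heavy-traffic SU, if $w_j\le-1$.

Write $y^\pm=\max(\pm y,0)$, and set
$$q_+=p_h,\qquad q_-=(1-p_l)p_h,\qquad H(y)=q_+y^+-q_-y^-,$$
$$r_c=1+(M-1)(p_l+q_-),\qquad \delta=r-r_c .$$
Thus $q_+$ and $q_-$ are the probabilities of a heavy-traffic admission under HP and LP.

**Lemma 1 (Advantage Dynamics).** *Let $r\ge(M-1)p_l$, and put $w_j=-1$ for $-M<j<0$. Then $w_0=r-1-(M-1)p_l$, every $w_j$ lies in $[-1,w_0]$, and*
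$$w_j=w_{j-1}-H(w_{j-1})+H(w_{j-M})\qquad(j\ge1),\tag{2}$$
$$w_j+\sum_{i=1}^{M-1}H(w_{j-i})=\delta\qquad(j\ge0).\tag{3}$$

The proof is given in Appendix A.

## IV. The Settling Horizon

### A. The Nonstationary Regime

We first find the stationary regimes in closed form.

**Proposition 1.** *Let $N\ge2M-1$. A single strategy is optimal whenever at least $M$ slots remain in exactly these cases:*

- *LD, when $r\le(M-1)p_l$.*
- *LP, when $(M-1)p_l\le r\le1+(M-1)p_l$.*
- *HP, when $r\ge Mp_l+(1-p_l)(1-p_h)^{-(M-1)}$.*

The proof is given in Appendix A. For $M=2$ these are the thresholds of [1]. The last one grows exponentially in $M$. Hence every tariff $r\sim\kappa M$ with $\kappa>p_l$, including equal per-slot prices, is nonstationary for large $M$.

From now on we assume $r>1+(M-1)p_l$, that is, $w_0>0$.

**Definition 1 (Settling Horizon).** For $\delta\neq0$, the *long-run rule* is HP if $\delta>0$ and LP if $\delta<0$. The settling horizon is
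$$T=\sup\{j+M:\ j\ge0,\ \delta w_j<0\},$$
with $T=0$ if the set is empty. It is the largest number of remaining slots at which the long-run rule is strictly suboptimal.

### B. Exact Asymptotics

Let $D(y\|z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}$. For $0<b<a<1$, let $c=c(a,b)\in(b,a)$ solve $D(c\|a)=D(c\|b)$. For $b\le\alpha\le a$, define
$$\beta(\alpha)=\max\{y\in[a,1]:\ D(y\|a)+D(y\|\alpha)\le D(y\|b)\}.\tag{4}$$
The left side minus the right side is strictly convex in $y$, decreasing in $\alpha$, and nonpositive at $y=a$. It follows that $\beta$ is continuous and nondecreasing, with $\beta(b)=a$. Put
$$E(a,b)=\exp\int_b^c\frac{d\alpha}{\beta(\alpha)-\alpha},\qquad \alpha^*=c(q_+,q_-).$$

**Theorem 1.** *Fix $p_l,p_h\in(0,1)$. Let $M\to\infty$ and $r/M\to\kappa\in(p_l,\infty)$, where $\kappa\ne\kappa_c:=p_l+q_-$. Put*
$$\tau_0=\frac{\min(\kappa-p_l,\;q_-)}{p_l}.$$
*Then $T/M^2\to\tau$, where*
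$$\tau=\begin{cases}\tau_0\,\dfrac{\alpha^*}{q_-}\,E(q_+,q_-),&\kappa>\kappa_c,\\[3mm] \tau_0\,\dfrac{\alpha^*}{q_+}\,E(1-q_-,1-q_+),&\kappa<\kappa_c.\end{cases}$$
*In both cases $\tau>\tau_0$.*

The proof is given in Appendices B and C. Its idea is as follows. Equation (2) moves positive and negative mass at different speeds and cancels them where they meet. The smaller mass is almost exhausted after $\tau_0M^2$ slots. An exponentially thin tail survives, and it still decides the sign of $w_j$. The larger mass invades this tail as fast as it can while remaining the larger of the two, and (4) gives that speed. The invasion ends at the Chernoff point $c$.

Above $\kappa_c$, the constant $\tau$ does not depend on the price. Below $\kappa_c$, it is proportional to $\kappa-p_l$.

The ratio $\tau/\tau_0$ has a simple limit as $p_l\to0$ with $p_h$ fixed. Rescale $[b,a]$ to $[0,1]$. The inequality in (4) then tends to $(y-1)^2+(y-\alpha)^2\le y^2$, whose largest solution is $y=1+\alpha+\sqrt{2\alpha}$. On either side of $\kappa_c$, therefore,
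$$\frac{\tau}{\tau_0}\longrightarrow\exp\int_0^{1/2}\frac{d\alpha}{1+\sqrt{2\alpha}}=\frac e2 .$$

### C. Prices Near the Critical Ratio

**Theorem 2.** *The following hold, with constants depending only on $p_l$ and $p_h$.*

1. *If $\delta=0$, each of HP and LP is strictly suboptimal for infinitely many numbers of remaining slots.*
2. *If $\delta\ne0$, then $T=O\big(M^2+M\log^+(1/|\delta|)\big)$.*
3. *If $0<|\delta|\le q_-M/2$ and $M$ is large enough, then $T=\Omega\big(M^2+M\log^+(1/|\delta|)\big)$.*

The proof is given in Appendix D. In particular, the horizon remains quadratic even when the price ratio is at distance $e^{-M}$ from $r_c$.

## V. Revenue Loss of Truncated Tables

Suppose that the operator follows the long-run rule while $j>\sigma M^2$ and acts optimally afterwards. Let $\Lambda(\sigma)$ be the supremum over $N$ of its expected revenue loss.

**Theorem 3.** *Under the assumptions of Theorem 1, and for fixed $\sigma>0$,*
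$$\Lambda(\sigma)=\Omega(M)\ \text{ if }\sigma<\tau_0,\qquad \Lambda(\sigma)\le e^{-\Omega(M)}\ \text{ if }\sigma>\tau_0 .$$

The proof is given in Appendix E. The priority thus keeps changing between $\tau_0M^2$ and $\tau M^2$ slots from the deadline, but the changes in the interior of this range are worth almost nothing.

## VI. Conclusion and Future Work

For two SU types at fixed prices, we have found how far back the deadline affects the optimal decision, and how far back it appreciably affects revenue. Both distances are quadratic in the occupancy length, with different explicit constants. We have not determined the leading constant when $r/M\to\kappa_c$. Dynamic prices and more than two SU types also remain open.

## Appendix A: Proofs for Lemma 1 and Proposition 1

*Lemma 1.* If $w_j\ge-1$, then (1) gives
$$V_{j+M}-V_{j+M-1}=p_l+q_-+H(w_j).$$
By our convention this also holds for $-M<j<0$. Taking the difference $w_j-w_{j-1}$ gives (2), provided all earlier terms are at least $-1$. The right side of (2) is nondecreasing in $w_{j-1}$ and $w_{j-M}$, and equals $y$ when both equal $y$. Induction therefore gives both (2) and the bounds. By (2), the left side of (3) is constant, and at $j=0$ it equals $\delta$. ∎

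*Proposition 1.* The value of $w_0$ shows that the conditions for LD and LP are necessary. Under the first, $V_t=p_lt$ solves (1). Under the second, Lemma 1 keeps every $w_j$ in $[-1,0]$.

For $0\le j<M$, as long as $w_0,\dots,w_{j-1}$ are nonnegative, (2) gives
$$w_j=(1-p_h)^j(r-Mp_l)-(1-p_l).$$
Hence $w_0,\dots,w_{M-1}\ge0$ exactly when the third condition holds. In that case (2) keeps all later terms nonnegative. ∎

## Appendix B: A Path Representation

We consider paths on the integers with *short* steps $+1$ and *long* steps $+M$.

- Positive paths start at 0 with total mass $w_0$. Each step is independently long with probability $q_+$.
- For each $n_0\in\{1,\dots,M-1\}$, negative paths start at $n_0-M$ with total mass $q_-$. The first step is long, and later steps are independently long with probability $q_-$.

Process the sites $j=1,2,\dots$ in turn. If masses $I^+$ and $I^-$ of the two signs arrive at $j$, remove $\min(I^+,I^-)$ from each, scaling all arriving paths of one sign by the same factor. By (2), the remaining masses are $w_j^+$ and $w_j^-$.

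The mass *alive at $J$* is what remains after processing all sites up to $J$. It is dominated by the original law of the paths. Alive positive mass minus alive negative mass equals $\delta$.

Call a path *clean* if $w$ has one strict sign along it. A path carrying alive mass at $J$ is clean up to $J$. In particular, every site with $w_j\neq0$ is reached from a source by a clean path.

We unroll the paths into the plane by writing $j=kM+n$. A long step increases the *row* $k$ by one, and a short step increases $n$ by one. We call $\ell=k+n$ the *time*. The *base lift* of a path starts at $(0,0)$ or $(-1,n_0)$. Its other lifts are translates by multiples of $(-1,M)$. The mass at a point of the plane is the sum over all lifts that reach it.

List the lifted sources by increasing $n$. Their times are nondecreasing and their rows are nonincreasing. Each step changes the row by 0 or 1, and clean paths of opposite signs cannot meet. This gives the following fact.

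> **Noncrossing.** Of two clean paths of opposite signs that start at sources, the one whose source has the smaller $n$ is in the higher row at every common time.

Call positive sources with $n\le0$ and negative sources with $n>0$ *direct*. Call the others *stray*.

Suppose $w_0=O(M)$. Consider $z=(k,n)$ with $k,n>0$ and $\ell=O(M)$, and put $\alpha=k/\ell$. Then
$$\begin{aligned}\text{direct positive mass at }z&\le O(M^2)\,e^{-\ell D(\alpha\|q_+)}&&\text{if }\alpha\le q_+,\\ \text{direct negative mass at }z&\le O(M^2)\,e^{-\ell D(\alpha\|q_-)}&&\text{if }\alpha\ge q_-.\end{aligned}\tag{5}$$

To prove this, let $h(k,n)=(q/\alpha)^k\big((1-q)/(1-\alpha)\big)^n$ with $q=q_\pm$. By a change of measure, a $q$-walk from $y$ visits $z$ with probability at most $h(z)/h(y)$. Here $h(z)=e^{-\ell D(\alpha\|q)}$, and $h(y)\ge1$ at each relevant direct source. Only $O(M)$ direct sources can reach $z$, and each has mass $O(M)$.

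## Appendix C: Proof for Theorem 1

### A. A Common Form for the Two Cases

Define
$$\begin{array}{llll}\kappa>\kappa_c:& u=w,\ \ x=k,&(a,b)=(q_+,q_-),& t_0=\tau_0/q_-,\\ \kappa<\kappa_c:& u=-w,\ \ x=n,&(a,b)=(1-q_-,1-q_+),& t_0=\tau_0/q_+.\end{array}$$

We call $u^+$ the *majority* mass and $u^-$ the *minority* mass. For large $M$, $T-M$ is the last $j$ with $u_j<0$. In both cases (2) becomes
$$u(\ell+1,x)=\big[(1-a)u^+-(1-b)u^-\big](\ell,x)+\big[au^+-bu^-\big](\ell,x-1).\tag{6}$$
The two sites on the right are the *parents* of the site on the left. "Above" and "below" refer to $x$.

Put $A_q(\ell,x)=\ell D(x/\ell\,\|\,q)$. Along a curve of slope $y$,
$$\frac{d}{d\ell}A_b=D(y\|b)-D(y\,\|\,x/\ell).\tag{7}$$

The *pursuit curve* starts at $M(t_0,bt_0)$ and has slope $\beta(x/\ell)$. Along it, the ratio $\alpha=x/\ell$ satisfies
$$\frac{d\alpha}{d\log\ell}=\beta(\alpha)-\alpha.\tag{8}$$
It therefore reaches the ray $x=c\ell$ at time $t_1M$, where $t_1=t_0E(a,b)$.

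The curve starts in row $\tau_0M$ and ends in row $\alpha^*t_1M=\tau M$. Its slope lies in $[0,1]$ and is initially $a\in(0,1)$, so $\tau>\tau_0$. Since $j=k(M-1)+\ell$, a site in row $(\tau+o(1))M$ at time $O(M)$ has $j=(\tau+o(1))M^2$.

### B. Three Clean Paths

**Lemma 2.** *(a) For $J\le\tau_0M^2$, the mass of each sign removed at sites up to $J$ is at most $p_lJ/M+o(M)$.*

*(b) There are clean paths $\mathcal P,\mathcal Q,\mathcal R$, starting at sources and satisfying $|u|\ge M^{-3}$ throughout, such that:*

- *$\mathcal P$ is a majority path within $o(M)$ of $x=a\ell$, up to time $2t_1M$.*
- *$\mathcal Q$ is a minority path within $o(M)$ of $x=b\ell$, up to time $t_0M-o(M)$.*
- *$\mathcal R$ is a majority path within $o(M)$ of the line of slope $a$ through $M(t_0,bt_0)$, up to time $2t_1M$.*

*The paths $\mathcal P$ and $\mathcal Q$ are base lifts and start at time $o(M)$. Every base minority source lies between the sources of $\mathcal P$ and $\mathcal R$.*

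*Proof.* Put $s_\pm=(1-q_\pm)/q_\pm$, $\Delta=s_--s_+=p_l/q_-$, and $\mu=\kappa-p_l$. Then $w_0=\mu M+o(M)$.

Fix a large constant $C$ and consider paths up to a site $J\le CM^2$. Call a path *straight* if its base lift satisfies $|n-n_0-s_\pm k|\le M^{2/3}$ throughout, where $n_0=0$ for positive paths. The numbers of short steps in successive rows are independent geometric variables with mean $s_\pm$. Hence the paths that are not straight have total mass $e^{-\Omega(M^{1/3})}$.

The sites with $|w_j|<M^{-3}$ together pass mass at most $C/M$. So all but $o(1)$ of the alive mass lies on straight clean paths with $|w|\ge M^{-3}$. Call these paths *good*.

A straight negative path can meet a straight positive one only if $n_0+\Delta k$ is within $3M^{2/3}$ of a multiple of $M$, for some $0\le k\le J/M$. Therefore the sources with
$$3M^{2/3}<n_0<M-\Delta J/M-3M^{2/3}\tag{9}$$
together lose mass $o(1)$. The other negative sources have total mass at most $q_-\Delta J/M+o(M)$. This proves (a).

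Suppose $\kappa>\kappa_c$. The alive positive mass is always at least $\delta$, and $\delta\to\infty$. So there is a good positive path $\mathcal P$ up to $CM^2$. Let $\mathcal R$ be its translate by $(-1,M)$. Its line $n=M+s_+k$ meets $n=s_-k$ in row $M/\Delta=\tau_0M$. By (9), some source with $n_0=o(M)$ has a good path $\mathcal Q$ up to row $\tau_0M-o(M)$.

Suppose $\kappa<\kappa_c$. By (a), there is a good positive path $\mathcal Q$ up to row $\mu M/p_l-o(M)=\tau_0M-o(M)$. Its translate by $(-1,M)$ blocks all straight negative paths with $n_0>(1-\mu/q_-)M+o(M)$.

The remaining negative sources have total mass $(q_--\mu)M+o(M)$. The negative mass alive at $CM^2$ is at least $-\delta=(q_--\mu)M+o(M)$. So all but $o(M)$ of these sources have good paths up to $CM^2$.

Take $\mathcal P$ from a source with $n_0=o(M)$. For $\mathcal R$, take a good path with $n_0=(1-\mu/q_-)M+o(M)$ and translate it by $(1,-M)$. Its line meets $n=s_+k$ in row $\mu M/(q_-\Delta)=\tau_0M$. ∎

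By noncrossing, stray minority mass lies strictly above $\mathcal P$. Stray majority mass lies strictly below $\mathcal Q$ while $\mathcal Q$ lasts. With (5), at sites with $0<x<\ell\le 2t_1M$, this gives
$$u^-\le e^{-A_b+o(M)}\quad\text{if }x\ge b\ell\text{ and the site is on or below }\mathcal P,\tag{10}$$
$$\text{direct majority mass}\le e^{-A_a+o(M)}\quad\text{if }x\le a\ell.\tag{11}$$

### C. Propagating a Sign

Consider a polygonal line of duration $O(M)$, with lattice vertices, boundedly many segments, and slopes in $[0,1]$. Its *cost* $S(\ell)$ is the integral of $D(\text{slope}\,\|\,a)$ from its start to time $\ell$.

Its *tube* is the union of the lattice paths that pass through all its vertices and stay within $M^{2/3}$ of it. Along a segment of slope 0 or 1, the tube is the segment itself.

**Lemma 3.** *Suppose that $u\ge M^{-3}$ at the first vertex, a site with $j\ge1$. Suppose also that, for a fixed $\zeta>0$, both parents of each later tube site at time $\ell$ satisfy $u^-\le e^{-S(\ell)-\zeta M}$. Then, for large $M$, the tube contains a path with $u>0$ from the first vertex to the last. The same holds with the signs exchanged and $b$ in place of $a$.*

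*Proof.* Let $\tilde u=u$ at sites that can be reached from the first vertex within the tube by a path with $u>0$. Let $\tilde u=0$ elsewhere. At each later tube site,
$$\tilde u(\ell+1,x)\ge(1-a)\tilde u(\ell,x)+a\tilde u(\ell,x-1)-2e^{-S(\ell+1)-\zeta M}.\tag{12}$$
This follows from (6) if a parent is reachable. Otherwise the right side is negative.

Let $\bar S$ be the total cost. For a segment of duration $L$ and slope $y$, an $a$-walk joins its endpoints with probability at least $e^{-LD(y\|a)}/(L+1)$. Given this event, it stays within $M^{2/3}$ of the segment with probability $1-o(1)$, by Hoeffding's inequality for sampling without replacement [16]. So the walk traverses the tube with probability at least $e^{-\bar S-o(M)}$.

From a tube site at time $\ell$, it completes the tube with probability at most $e^{-\bar S+S(\ell)+o(M)}$. This uses the bound $\Pr(\mathrm{Bin}(L,a)=x)\le e^{-A_a(L,x)}$, together with the homogeneity of $A_a$ and its uniform continuity on bounded sets.

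The tube has $O(M^2)$ sites. Iterating (12), the value of $\tilde u$ at the last vertex is at least
$$e^{-\bar S}\big(e^{-o(M)}-e^{-\zeta M+o(M)}\big)>0 .$$
These estimates are uniform over polygons with given bounds on duration and number of segments. ∎

### D. Upper Bound on $T$

Fix a small $\varepsilon>0$. We apply Lemma 3 and (10) to two polygons. Rounding their vertices to the lattice changes exponents by $o(M)$.

The first polygon leaves $\mathcal P$ at time $\varepsilon M$. It has slope 0 for a duration $\varepsilon^2M$, and slope $c$ afterwards. All parents of its later tube sites lie on or below $\mathcal P$. Along it $x\ge c\ell$, so
$$A_b\ge\ell D(c\|b)=\ell D(c\|a),\qquad S(\ell)\le\varepsilon^2M\,D(0\|a)+(\ell-\varepsilon M)D(c\|a).$$
Thus $A_b-S=\Omega(\varepsilon M)$. Lemma 3 gives a clean majority path within $O(\varepsilon M)$ of $x=c\ell$.

The second polygon leaves $\mathcal R$ at time $(t_0+\varepsilon)M$, where $A_b=\Omega(\varepsilon^2M)$. Each segment lasts $\varepsilon M$ and has slope $\beta(x/\ell)$, evaluated at the start of that segment. We stop once it has passed strictly above the first polygon.

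The ratio $x/\ell$ increases along the second polygon and stays below $c+O(\varepsilon)<a$. By (4) and (7), $A_b-S$ is therefore nondecreasing along it. Lemma 3 gives a second clean majority path.

The second polygon is an Euler approximation to the pursuit curve. The right side of (8) is continuous and bounded away from zero on the relevant range. Hence the two paths meet at a site $z^*$ within $o_\varepsilon(1)M$ of $M(t_1,ct_1)$, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.

Extend the two paths back to their sources along $\mathcal P$ and $\mathcal R$. By noncrossing, the base lift of any clean minority path is trapped between them. It ends before the time of $z^*$, in a row no higher than that of $z^*$. Every site with $u_j<0$ is reached by such a path, so
$$\limsup T/M^2\le\tau .$$

### E. Lower Bound on $T$

Fix a small $\eta>0$, and then $\varepsilon>0$ small relative to $\eta$. Define
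$$\tilde\beta(\alpha)=\begin{cases}\beta(\alpha)+\eta,&\beta(\alpha)<1-2\eta,\\ 1,&\text{otherwise.}\end{cases}$$
Starting at $\ell_0=\lfloor(t_0-\varepsilon)M\rfloor$, put
$$g_{\ell_0}=b\ell_0+\varepsilon M,\qquad \beta_\ell=\tilde\beta(g_\ell/\ell),\qquad g_{\ell+1}=g_\ell+\beta_\ell .$$
Stop when $g_\ell/\ell$ reaches $c-\varepsilon$. The slopes $\beta_\ell$ are nondecreasing and at least $a+\eta$.

Call the lattice path $(\ell,\lfloor g_\ell\rfloor)$ the *fence*. Since $|\tilde\beta-\beta|\le2\eta$, (8) shows that its scaled endpoint is arbitrarily close to $(t_1,ct_1)$ for small $\eta,\varepsilon$ and large $M$. It suffices to prove that $u<0$ on the whole fence.

We use induction. Let $z$ be a fence site, and suppose that $u<0$ at all earlier fence sites.

*Step 1: the stray mass.* Let $v$ be the stray majority mass. Up to time $\ell_0$ it lies below $\mathcal Q$, and all its sources have $x<0$. From time $\ell_0$ until just before $z$, it therefore lies strictly below the fence.

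While $\beta_\ell<1$, define
$$\lambda_\ell=\log\frac{\beta_\ell(1-a)}{a(1-\beta_\ell)},\qquad B_{\ell_0}=\eta\varepsilon M,\qquad B_{\ell+1}=B_\ell+D(\beta_\ell\|a).$$
The numbers $\lambda_\ell$ are nondecreasing and at least $4\eta$. They satisfy
$$0\le\log(1-a+ae^{\lambda_\ell})=\lambda_\ell\beta_\ell-D(\beta_\ell\|a).\tag{13}$$
We claim that at these times, before $z$,
$$v(\ell,x)\le\exp\{-B_\ell+\lambda_\ell(g_\ell-x)\}.\tag{14}$$

At time $\ell_0$ this holds because $v=O(M)$, and $v$ vanishes unless $g_{\ell_0}-x\ge\varepsilon M-o(M)$.

For $x\le0$ it holds at all these times. Indeed, (13) gives $B_\ell-B_{\ell_0}\le\lambda_\ell(g_\ell-g_{\ell_0})$, so the right side of (14) is exponentially large.

For $x>0$ below the fence, we have $v(\ell+1,x)\le(1-a)v(\ell,x)+av(\ell,x-1)$. By (13), this gives (14) at time $\ell+1$ with $\lambda_\ell$ in place of $\lambda_{\ell+1}$. Since $x<g_{\ell+1}$, raising $\lambda_\ell$ to $\lambda_{\ell+1}$ preserves the inequality. This proves (14).

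At these times $\beta_\ell>\beta(g_\ell/\ell)$. By (4) and (7), each increment of $B_\ell-A_b(\ell,g_\ell)$ is at least $-O(1/M)$. Also $A_b(\ell_0,g_{\ell_0})=O(\varepsilon^2M)$. Hence
$$B_\ell\ge A_b(\ell,g_\ell)+\eta\varepsilon M/2.\tag{15}$$

*Step 2: reaching $z$.* Consider the polygon that leaves $\mathcal Q$ at time $\varepsilon^2M$, has slope 1 for a duration $\varepsilon^3M$, and then runs straight to $z$. Its last slope lies in $(b,c)$, and it stays below $x=c\ell$. Its cost $S$, computed with $b$, has total value $A_b(z)+O(\varepsilon^2M)$ and satisfies
$$S(\ell)\le\varepsilon^3M\,D(1\|b)+(\ell-\varepsilon^2M)D(c\|b).$$

We check the hypothesis of Lemma 3 at the parents of its tube sites. There $A_a\ge\ell D(c\|b)-o(M)$. By (11), the direct majority mass is at most $e^{-S(\ell)-\Omega(\varepsilon^2M)}$. For the stray mass there are three cases.

- A parent at a time before $\ell_0$ lies on or above $\mathcal Q$, so $v=0$.
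- A parent at a time with $\beta_\ell=1$ can reach $z$ by a lattice path. The fence has slope 1 from then on, so this parent lies on or above the fence. Again $v=0$.
- Any other parent has $v=0$ unless it is below the fence. The fence has slope at least $a$, the last segment has slope less than $c$, and both end at $z$. Such a parent is therefore within $o(M)$ of $z$. By (14) and (15),
$$v\le e^{-A_b(z)-\eta\varepsilon M/2+o(M)}\le e^{-S(\ell)-\eta\varepsilon M/4}.$$

These margins are uniform in $z$. Lemma 3 gives $u(z)<0$, which completes the induction. Letting $\varepsilon$ and then $\eta$ tend to zero gives $\liminf T/M^2\ge\tau$. ∎

## Appendix D: Proof for Theorem 2

*Items 1 and 3.* Suppose that $w_j$ has one weak sign for all $j\ge j_0\ge0$. By (3), $|w_j|\le|\delta|/q_-$ for these $j$. By (2), $q_-|w_{j-M}|\le|w_j|+|w_{j-1}|$. So lowering $i\ge0$ by $M-1$ multiplies $\sup_{j\ge i}|w_j|$ by at most $2/q_-$. Since $w_{-1}=-1$,
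$$1\le(2/q_-)^{\,j_0/(M-1)+2}\,|\delta| .$$
For $\delta=0$ this is impossible, which proves Item 1. Otherwise it gives
$$T\ge(M-1)\left(\frac{\log(1/|\delta|)}{\log(2/q_-)}-2\right).$$

By (2), each $w_j$ is nondecreasing in $r$. Hence $T$ does not decrease as $r$ approaches $r_c$ from either side. Theorem 1 at $\delta=\pm q_-M/2$ now gives $T=\Omega(M^2)$ throughout the stated range. The two lower bounds together prove Item 3.

*Item 2.* Let $w^c$ be the solution for $r=r_c$. Its positive and negative masses alive at $J$ have a common value $m_J\ge|w^c_J|$. Each initial mass is at most $M$.

Put $L=\lfloor J/M\rfloor$ and suppose $L\ge M$. Take one alive path of each sign, and let $k_+$ and $k_-$ be the rows of their base lifts at time $L$. Noncrossing, applied to the negative path and the translate of the positive path by $(-1,M)$, gives $k_+-k_-<M$.

Put $d=q_+-q_-$. Domination by the original laws and Hoeffding's inequality [16] give, for independent binomials,
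$$m_J^2\le M^2\Pr\{\mathrm{Bin}(L,q_+)-\mathrm{Bin}(L,q_-)<M\}\le M^2e^{2M-d^2L}.\tag{16}$$

The difference $f_j=w_j-w_j^c$ vanishes for $j<0$ and equals $\delta$ at $j=0$. It satisfies
$$f_j=(1-\theta_{j-1})f_{j-1}+\theta_{j-M}f_{j-M}$$
for some $\theta_i\in[q_-,q_+]$. Thus $f_j$ has the sign of $\delta$ for all $j\ge0$.

By (3), one of $f_{j-M+1},\dots,f_j$ has magnitude at least $|\delta|/M$. Therefore
$$|f_j|\ge(1-q_+)^M|\delta|/M .$$
By (16), this exceeds $|w_j^c|$ once $j/M$ is a large enough multiple of $M+\log^+(1/|\delta|)$. From then on $\delta w_j>0$. ∎

## Appendix E: Proof for Theorem 3

HP and LP differ only when both requests appear. Using the long-run rule with $j+M$ slots left therefore loses $p_lp_hu_j^-$ relative to (1).

Let $\pi_i$ be the probability that the channel is free $i$ slots after a free slot, under the long-run rule with no deadline. Telescoping (1), the loss at horizon $N$ is
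$$p_lp_h\sum_{\sigma M^2<j\le N-M}\pi_{N-M-j}\,u_j^- .\tag{17}$$

Suppose $\sigma<\tau_0$, and put $\sigma'=(\sigma+\tau_0)/2$. The initial minority mass is $p_l\tau_0M+o(M)$. By Lemma 2(a), minority mass $\Omega(M)$ is alive at every $J\le\sigma'M^2$. Every path visits each block of $M$ consecutive positive sites, so
$$\sum_{\sigma M^2<j\le\sigma'M^2}u_j^-=\Omega(M^2).$$
For the same reason, any $M$ consecutive terms $\pi_i$ sum to at least 1. Averaging (17) over $M$ consecutive horizons beyond $\sigma'M^2+M$ gives a loss of $\Omega(M)$.

Suppose $\sigma>\tau_0$, and fix a small $\eta>0$. A minority path that stays within $\eta M$ of its mean line meets $\mathcal R$ by row $(\tau_0+O(\eta))M$. It is therefore not alive at $\sigma M^2$. The other minority paths have total mass $e^{-\Omega(M)}$, by the Chernoff bound for sums of geometric variables.

Thus $u_j^-\le e^{-\Omega(M)}$ for all $j>\sigma M^2$. By Theorem 1, only $O(M^2)$ terms of (17) are nonzero, so the loss is at most $e^{-\Omega(M)}$ for every $N$. ∎
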